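# How Far Momentum After Projection Can Take Fixed-Step Muon

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact polar factors and a fixed step size, Muon needs order $\varepsilon^{-1/2}$ iterations to reach loss $\varepsilon$, already on $\frac12\|W\|_F^2$ (Gonon, Muşat and Boumal, 2026). We determine what can be gained by applying momentum *after* the projection, with exact gradients and all parameters constant in time.

(i) On every strongly convex loss with Lipschitz gradient and Hessian, one tuned momentum buffer with a look-ahead term brings the loss gap permanently below $\varepsilon$ in $\Theta(\varepsilon^{-1/4}\sqrt{\log(1/\varepsilon)})$ iterations.

(ii) No summable linear filter of past polar factors improves the exponent $1/4$ on the isotropic quadratic with an even number of rows, if it must work from every starting point and buffer state.

(iii) The look-ahead term is necessary. Without it, the worst-case cost is still $\Omega(\varepsilon^{-1/2})$, although the iterates are no longer confined to a grid.

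## 1 Introduction

Muon (Jordan, 2024) moves a weight matrix along the polar factor of a momentum buffer. The polar factor forgets the size of the gradient. A fixed step size therefore sets both the speed of travel and the size of the final oscillation.

Gonon, Muşat and Boumal (2026) made this conflict precise on $\frac12\|W\|_F^2$. The singular values stay on a grid, and reaching loss $\varepsilon$ takes order $\varepsilon^{-1/2}$ steps. Their Appendix B lists three ways of adding momentum. Heavy-ball and Nesterov momentum before the projection both preserve the grid. Heavy-ball momentum after the projection (Orthogonal-SGDM) leaves it, but its rate is not analyzed. The fourth combination is not considered. This raises three questions.

**Q1: Can momentum beat $\varepsilon^{-1/2}$ when no parameter changes over time?** A buffer of polar factors grows when they agree and shrinks when they cancel. It could thus replace a schedule, unless the added inertia sustains large oscillations.

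**Q2: Would more elaborate momentum do better still?** One could use many buffers, or signed weights designed to cancel the oscillation.

**Q3: Is leaving the grid what matters?** Grid confinement does not distinguish heavy-ball from Nesterov momentum, and it does not apply to Orthogonal-SGDM.

**Contributions.** Gradients and polar factors are exact throughout.

**A1: Momentum after projection gives the exponent $1/4$ (Section 3).** On every strongly convex loss with Lipschitz gradient and Hessian, tuned constant parameters keep the loss gap below $\varepsilon$ after $O(\varepsilon^{-1/4}\sqrt{\log(1/\varepsilon)})$ steps. The look-ahead weight depends on the conditioning and the dimension. On the isotropic quadratic, Nesterov's weight suffices.

**A2: The exponent $1/4$ is optimal (Section 4).** We prove this for all summable real weights on past polar factors that work from every start and history, on the isotropic quadratic with an even number of rows. For positive semidefinite weights, it holds on every strongly convex instance. For one buffer, even the logarithm in A1 is necessary.

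**A3: Leaving the grid is not enough (Section 5).** We find the worst-case final oscillation of all four variants on $\frac12s^2$, up to absolute constants. Orthogonal-SGDM needs $\Omega(\varepsilon^{-1/2})$ steps to settle in the worst case. Muon with heavy-ball momentum $\beta$ and step $h$ has a worst-case loss floor of order $h^2/(1-\beta)$. With Nesterov momentum, the floor is of order $h^2$ for every $\beta$.

**Take-home message.** The fixed-step barrier can be improved quadratically, up to a logarithm. Among the four basic variants, this requires both the right order of operations and the look-ahead term. Our results concern the dependence on $\varepsilon$. The constants in A1 are large, and we make no claim about training practice.

## 2 Related Work

**Muon with fixed steps.** Jawanpuria, Garai and Mishra (2026) extend non-convergence to anisotropic quadratics and normalized Newton–Schulz steps. Li and Tan (2026) exhibit two-cycles with momentum. Linear convergence can be recovered by using gradient magnitudes (Lau, Long and Su, 2025; Jawanpuria et al., 2026) or, on structured problems, by decaying the step (Ma et al., 2026). Q1 allows neither. We know of no earlier guarantee that stays below loss $\varepsilon$ after $o(\varepsilon^{-1/2})$ steps on general matrix losses in this setting.

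**Placement of momentum.** Orthogonal-SGDM is due to Tuddenham, Prügel-Bennett and Hare (2022). Our update is the quasi-hyperbolic momentum of Ma and Yarats (2019), applied to polar factors. Corollary 3.2 uses the familiar link between momentum and iterate averaging (Defazio, 2020).

**One-bit quantization and relay control.** In one dimension, the mechanism behind A1 is classical. Our update is a delta modulator with double integration (de Jager, 1952). At $\beta=1$, the Nesterov recursion in Appendix C is the double-loop sigma-delta modulator of Candy (1985), whose boundedness is known (Hein and Zakhor, 1993). Quadratic accuracy also characterizes second-order sliding modes (Levant, 1993). The difficulty here is that singular directions interact and the Hessian varies. We handle it with a storage function in the style of Zames and Falb (1968).

**Limits of linear feedback.** Fuller (1969) showed that a relay with linear switching cannot globally stabilize three integrators in series, which suggests the answer to Q2. Our proof adapts the conformal-mapping approach to gain margins of Tannenbaum (1980), used for gradient methods by Ugrinovskii, Petersen and Shames (2023).

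## 3 Momentum After Projection Breaks the Fixed-Step Barrier

> **Q1:** *With constant parameters and access only to polar factors, can one beat $\varepsilon^{-1/2}$?*

### 3.1 Setup

Let $W\in\mathbb R^{d_1\times d_2}$ and $d=\min(d_1,d_2)$. Unmarked norms and inner products are Frobenius. The polar factor is $\mathcal P(G)=UV^\top$, from any SVD in which $U$ and $V$ have $d$ columns. Thus
$$\|\mathcal P(G)\|_{\rm op}=1,\qquad \|\mathcal P(G)\|=\sqrt d,\qquad \langle G,\mathcal P(G)\rangle=\|G\|_*.$$
Call a loss *regular* if, for some $\mu>0$ and all $W,W'$,
$$\mu I\preceq\nabla^2L(W)\preceq cI,\qquad \|\nabla^2L(W)-\nabla^2L(W')\|_{\rm op}\le c'\|W-W'\|.$$
Write $\kappa=c/\mu$, $W_\star$ for the minimizer, $L_\star=L(W_\star)$ and $R=\|W_0-W_\star\|$.

The *hitting time* is the first $t$ with $L(W_t)-L_\star\le\varepsilon$. The *settling time* $T_\varepsilon$ is the first time from which this holds forever. For $t\ge T_\varepsilon$,
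$$\|W_t-W_\star\|\le\delta:=\sqrt{2\varepsilon/\mu}.$$
If momentum acts only before the projection, all steps have the same length. Settling forces that length to be at most $2\delta$, so $T_\varepsilon\ge(R-\delta)/(2\delta)$. This is the $\varepsilon^{-1/2}$ barrier.

We study instead, for constants $\alpha,\eta\ge0$ and $\beta=1-\gamma\in[0,1)$,
$$P_t=\mathcal P(\nabla L(W_t)),\qquad M_t=\beta M_{t-1}+\gamma P_t,\qquad W_{t+1}=W_t-\alpha P_t-\eta M_t.\tag{1}$$
We call $\alpha P_t$ the *look-ahead term*. The case $\eta=0$ is Muon without momentum, and $\alpha=0$ is Orthogonal-SGDM. The case $(\alpha,\eta)=(\gamma h,\beta h)$ is Nesterov momentum after projection with step $h$.

A *history* is a sequence $(P_t)_{t<0}$ of matrices of operator norm at most one. It sets $M_{-1}=\gamma\sum_{j\ge0}\beta^jP_{-1-j}$. The usual initialization is the *empty history*, in which all these matrices vanish.

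### 3.2 The accelerated rate

**Theorem 3.1.** *Let $L$ be regular and $\nu=512\kappa^2d^2$. There are $\gamma_0,C>0$, depending only on $\mu,c,c',d$, with the following property. For $0<\gamma\le\gamma_0$, run (1) with*
$$\eta=\frac{\gamma}{\log(1/\gamma)},\qquad \alpha=\nu\gamma\eta.$$
*Then, from every $W_0$ and every history,*
$$L(W_t)-L_\star\le\frac{C\gamma^4}{\log^2(1/\gamma)}\qquad\text{for all }t\ge C(1+R)\frac{\log(1/\gamma)}{\gamma}.$$
*Tuning $\gamma$ to $\varepsilon$ gives $T_\varepsilon=O\big((1+R)\,\varepsilon^{-1/4}\sqrt{\log(1/\varepsilon)}\big)$. For the scalar loss $\frac12s^2$, the same holds with Nesterov's weight $\nu=1/\beta$.*

With empty history, the isotropic quadratic splits into scalar problems in the singular basis of $W_0$, provided ties in $\mathcal P$ are broken in that basis. All our scalar statements therefore apply to it.

*Proof idea.* (Full proof in Appendix A.) The iterate behaves like a particle in the potential $\|\nabla L\|_*$, with kinetic energy measured by the Hessian. Its top speed is about $\eta$. Discretization injects energy of order $\gamma\eta$ per step, and friction removes only a fraction $\gamma$ of the energy. This alone would give a floor of order $\eta$, hence no gain.

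The look-ahead term removes energy of order $\alpha$ per step whenever recent polar factors have a large average. We show that they do at most times, unless the energy is already $O(\gamma\eta)$. The floor is thus smaller than the speed by a factor of order $\gamma$.

### 3.3 A consequence for momentum before projection

Consider Muon with step $h$ and mixing weight $\vartheta$:
$$B_t=\beta B_{t-1}+\gamma\nabla L(Z_t),\qquad Z_{t+1}=Z_t-h\,\mathcal P\big(\vartheta\nabla L(Z_t)+(1-\vartheta)B_t\big).$$
The default Nesterov rule has $\vartheta=\gamma$. Initialize $B_{-1}=\nabla L(Z_0)$. Keep the average $\bar Z_t=\beta\bar Z_{t-1}+\gamma Z_t$, with $\bar Z_{-1}=Z_0$.

**Corollary 3.2.** *On any strongly convex quadratic, $W_t=\vartheta Z_t+(1-\vartheta)\bar Z_t$ follows (1) with $\alpha=\vartheta h$, $\eta=(1-\vartheta)h$ and empty history. With tuned constants, this weight average therefore attains the rate of Theorem 3.1.*

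*Proof.* The gradient is affine, so the matrix being projected is $\nabla L(W_t)$. Moreover $\bar Z_0=\bar Z_{-1}$ and $\bar Z_{t+1}-\bar Z_t=\beta(\bar Z_t-\bar Z_{t-1})-\gamma hP_t$. Hence $\bar Z_{t+1}-\bar Z_t=-hM_t$. ∎

## 4 More Elaborate Momentum Does Not Improve the Exponent

> **Q2:** *Can other fixed weights on past polar factors beat $\varepsilon^{-1/4}$?*

Let $(b_j)_{j\ge0}$ be real with $\sum_j|b_j|<\infty$, and consider
$$W_{t+1}=W_t-\sum_{j\ge0}b_jP_{t-j},\qquad P_t=\mathcal P(\nabla L(W_t))\quad(t\ge0).\tag{2}$$
This covers any number of stable linear buffers placed after the projection. The weights may have either sign and may depend on $\varepsilon$.

### 4.1 Arbitrary weights

**Theorem 4.1.** *Let $L(W)=\frac12\|W\|^2$ with $d_1$ even. Suppose that (2) has a finite settling time $T_\varepsilon$ from every $W_0$ and every history. Then, from every $W_0$ with empty history, even the hitting time is at least*
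$$\sqrt{R/(2\delta)}-1,\qquad\delta=\sqrt{2\varepsilon}.$$

*Proof.* Put $\rho_0=\delta/\sqrt d$, $r_n=b_0+\dots+b_{n-1}$, and
$$b(z)=\sum_{j\ge0}b_jz^j,\qquad \Psi(z)=\frac{z\,b(z)}{1-z}=\sum_{n\ge1}r_nz^n,\qquad \chi_\rho(z)=\rho(1-z)+z\,b(z).$$
Fix a matrix $P$ whose singular values all equal one, and let $\rho>\rho_0$.

*Step 1: $\chi_\rho$ has no zero on the unit circle.* If $b(1)\le0$, the constant history $P$ gives the trajectory $W_t=(\rho-tb(1))P$, which never settles. So $\chi_\rho(1)=b(1)>0$.

Now identify $\mathbb R^{d_1}$ with $\mathbb C^{d_1/2}$, so that unit complex numbers act orthogonally on columns. Suppose $\chi_\rho(z)=0$ with $|z|=1$. Set $P_t=z^{-t}P$ and $W_t=\rho P_t$ for all integers $t$. Then $\mathcal P(W_t)=P_t$ and
$$W_{t+1}-W_t=\rho\,\frac{1-z}{z}P_t=-b(z)P_t=-\sum_jb_jP_{t-j}.$$
This trajectory has constant norm $\rho\sqrt d>\delta$, a contradiction.

*Step 2: $\chi_\rho$ has no zero in the disc.* By Step 1 and the argument principle, the number of zeros in the disc is the same for all $\rho>\rho_0$. In a fixed neighborhood of $1$ in the closed disc, $\operatorname{Re}\chi_\rho(z)\ge\operatorname{Re}(zb(z))>0$. Outside this neighborhood, $\rho|1-z|>|b(z)|$ for large $\rho$. So the number is zero.

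*Step 3: a coefficient bound.* By Step 2, $\Psi$ omits $(-\infty,-\rho_0)$ in the open disc. Being an open map, it also omits $-\rho_0$. Hence $p=\sqrt{1+\Psi/\rho_0}$ is analytic, with positive real part and $p(0)=1$.

Carathéodory's lemma states that the Taylor coefficients of such a function satisfy $|p_n|\le2$ for $n\ge1$ (Duren, 1983, Ch. 2). Therefore
$$|r_n|=\rho_0\Big|\sum_{i=0}^np_ip_{n-i}\Big|\le4n\rho_0.$$
This is the classical coefficient bound for functions subordinate to the Koebe function.

*Step 4: travel time.* With empty history, $W_T-W_0=-\sum_{n=1}^Tr_nP_{T-n}$. If $\|W_T\|\le\delta$, then $R-\delta\le2\delta T(T+1)$. Thus $R\le2\delta(T+1)^2$. ∎

### 4.2 Positive semidefinite weights: a bound for every trajectory

Call $(b_j)$ *positive semidefinite* if all finite matrices $(b_{|s-t|})_{s,t}$ are. This includes (1), and every nonnegative combination of exponential averages. For such weights, no assumption about other trajectories is needed.

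**Proposition 4.2.** *Let $L$ be $\mu$-strongly convex and $(b_j)$ positive semidefinite. Run (2) with empty history, allowing each $P_t$ to be the polar factor of an arbitrary matrix. If $T_\varepsilon<\infty$, then*
$$b_0\sqrt d\le4\delta\qquad\text{and}\qquad T_\varepsilon\ge\sqrt{R/(2\delta)}-1.$$

In particular, adding momentum before the projection as well does not help.

*Proof.* For every $n$,
$$\sum_{t<n}\langle P_t,W_t-W_{t+1}\rangle=\tfrac12b_0dn+\tfrac12\sum_{s,t<n}b_{|s-t|}\langle P_s,P_t\rangle\ge\tfrac12b_0dn.$$
Each term on the left with $t\ge T_\varepsilon$ is at most $2\delta\sqrt d$. Letting $n\to\infty$ gives the first claim. Positive semidefiniteness also gives $|b_j|\le b_0$, so $|r_n|\le4n\delta/\sqrt d$. Conclude as in Step 4 above. ∎

### 4.3 With one buffer, the logarithm is necessary

**Theorem 4.3.** *For every regular loss and every $W_0\ne W_\star$, there are $\tau,\varepsilon_0>0$ with the following property. For all $\varepsilon\le\varepsilon_0$ and all parameters, method (1) with empty history has*
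$$T_\varepsilon\ge\tau\,\varepsilon^{-1/4}\sqrt{\log(1/\varepsilon)}.$$

Together with Theorem 3.1, this determines the best settling time of (1), up to instance-dependent constants, on every such instance.

*Proof idea.* (Full proof in Appendix B.) The top speed is $O(\delta/\gamma)$, so arriving requires $T\gtrsim\gamma/\delta$. Shedding the initial energy requires $T\gtrsim\log(1/\delta)/\gamma$. Multiply the two bounds.

## 5 Leaving the Grid Is Not Enough

> **Q3:** *Does every method that leaves the grid accelerate? Do all methods on the grid behave alike?*

Consider the scalar loss $\frac12s^2$, a step $h>0$ and $m_{-1}=0$. The sign of zero may be either $1$ or $-1$. We number the first three variants as Gonon et al. do.

| Variant | Buffer $m_t$ | Step $s_t-s_{t+1}$ |
|---|---|---|
| (i) heavy-ball, after (Orthogonal-SGDM) | $\beta m_{t-1}+\gamma\operatorname{sign}s_t$ | $hm_t$ |
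| (ii) heavy-ball, before | $\beta m_{t-1}+\gamma s_t$ | $h\operatorname{sign}m_t$ |
| (iii) Nesterov, before (Muon's default) | $\beta m_{t-1}+\gamma s_t$ | $h\operatorname{sign}(\beta m_t+\gamma s_t)$ |
| (iv) Nesterov, after | $\beta m_{t-1}+\gamma\operatorname{sign}s_t$ | $h(\beta m_t+\gamma\operatorname{sign}s_t)$ |

All four have top speed $h$, so their final oscillations can be compared directly.

**Theorem 5.1.** *For every $\beta\in[0,1)$, the quantity $\limsup_t|s_t|$ lies in the following ranges.*

| | Before projection | After projection |
|---|---|---|
| Heavy-ball | $[\,h/(3\sqrt\gamma),\ 2h/\sqrt\gamma\,]$ | $[\,h/42,\ 8h\,]$ |
| Nesterov | $[\,h/2,\ 2h\,]$ | $[\,h\gamma/4,\ 12h\gamma\,]$ |

*The two heavy-ball lower bounds hold whenever*
$$\operatorname{dist}\big(s_0/h,\ \tfrac14+\tfrac12\mathbb Z\big)\le\sqrt\gamma/16.\tag{3}$$
*The other six bounds hold for every $s_0$.*

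The order-$h^2$ loss floor of Gonon et al. is thus sharp for Muon's default, uniformly in $\beta$. For heavy-ball momentum, the worst case is larger by a factor of order $1/(1-\beta)$.

**Corollary 5.2.** *Let $\delta=\sqrt{2\varepsilon}\le\frac12$. For all $h$ and $\beta$, there is $s_0\in(0,1]$ from which Orthogonal-SGDM has $T_\varepsilon\ge1/(100\delta)$.*

*Proof idea.* (Full proofs in Appendix C.) Orthogonal-SGDM has a hidden grid, because its iterate is the buffer of a heavy-ball Muon trajectory. When that grid is offset by a quarter step, the swings on the two sides cannot have equal size. Without look-ahead, no small swing can then be the largest one, so the oscillation grows until friction matters.

## 6 Conclusion

For exact polar steps with constant parameters, momentum after projection lowers the exponent from $1/2$ to $1/4$ on regular losses. Under the assumptions of Section 4, no other weights lower it further.

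We do not know whether several buffers can remove the factor $\sqrt{\log(1/\varepsilon)}$, or whether the Lipschitz Hessian is needed. We also leave open whether Nesterov's weight suffices beyond the isotropic quadratic. Stochastic gradients and Newton–Schulz approximations are not covered.

## References

- J. C. Candy (1985). A use of double integration in sigma delta modulation. *IEEE Trans. Commun.* 33.
- A. Defazio (2020). Momentum via primal averaging. arXiv:2010.00406.
- F. de Jager (1952). Deltamodulation, a method of PCM transmission using the 1-unit code. *Philips Res. Rep.* 7.
- P. Duren (1983). *Univalent Functions*. Springer.
- A. T. Fuller (1969). In-the-large stability of relay and saturating control systems with linear controllers. *Int. J. Control* 10.
- A. Gonon, A.-A. Muşat, N. Boumal (2026). Insights on Muon from simple quadratics. arXiv:2602.11948.
- S. Hein, A. Zakhor (1993). On the stability of sigma delta modulators. *IEEE Trans. Signal Process.* 41.
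- P. Jawanpuria, B. Garai, B. Mishra (2026). Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747.
- K. Jordan (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- T. T.-K. Lau, Q. Long, W. Su (2025). PolarGrad. arXiv:2505.21799.
- A. Levant (1993). Sliding order and sliding accuracy in sliding mode control. *Int. J. Control* 58.
- P. Li, V. Y. F. Tan (2026). Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations. arXiv:2610.34158.
- J. Ma, Y. Huang, Y. Chi, Y. Chen (2026). Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
- J. Ma, D. Yarats (2019). Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*.
- A. Tannenbaum (1980). Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control* 32.
- M. Tuddenham, A. Prügel-Bennett, J. Hare (2022). Orthogonalising gradients to speed up neural network optimisation. arXiv:2202.07052.
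- V. Ugrinovskii, I. Petersen, I. Shames (2023). A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica* 155.
- G. Zames, P. Falb (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6.

## Appendix A. Proof of Theorem 3.1

For method (1), write $G_t=\nabla L(W_t)$ and $\langle X,Y\rangle_t=\langle X,\nabla^2L(W_t)[Y]\rangle$, with associated norm $\|\cdot\|_t$. Set
$$a=\gamma\eta,\qquad D_t=\alpha P_t+\eta M_t,\qquad f_t=\|G_t\|_*,\qquad K_t=\frac{\eta}{2\gamma}\|M_{t-1}\|_t^2,\qquad E_t=f_t+K_t.$$
The history defines $M_t=\gamma\sum_{j\ge0}\beta^jP_{t-j}$ for all integers $t$. For $t<0$, define $W_t=W_{t+1}+D_t$. We use $P_t=\mathcal P(G_t)$ only for $t\ge0$.

In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to0$. They depend only on $\mu,c,c',d$, and are uniform in $t$, $W_0$ and the history. We have
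$$\|M_t\|_{\rm op}\le1,\qquad \eta\|M_t-M_{t-1}\|\le2a\sqrt d,\qquad\|D_t\|=O(\eta),\qquad\eta=o(\gamma).\tag{4}$$
Moreover, $\eta^2$, $a^2/\eta$ and $\alpha^2/\eta$ are all $o(a)$.

Let $\theta=1/(32\kappa d)$, $w_i=\theta(1-\theta)^{i-1}$ and $\zeta=1/(16\kappa)$. Define
$$F_t=\sum_{i\ge1}w_if_{t-i},\qquad Q_t=\sum_{i\ge1}w_iP_{t-i},\qquad U_t=\langle G_t,M_{t-1}\rangle,\qquad\Phi_t=F_t+K_t-\zeta U_t.$$

**Step 1: $\Phi_t$ is comparable to $E_t$.** By (4), $\|G_t-G_{t-i}\|_*=O(i\eta\|M_{t-1}\|+i^2a)$. Also $\eta\|M_{t-1}\|\le\sqrt{2aK_t/\mu}$. Hence $|F_t-f_t|\le\frac12K_t+O(a)$. Since $|U_t|\le f_t$,
$$\tfrac12E_t-O(a)\le\Phi_t\le\tfrac32E_t+O(a).\tag{5}$$

**Step 2: a one-step inequality.** Let $t\ge0$. We treat the three terms of $\Phi_t$ in turn.

Since $f_t=\langle P_t,G_t\rangle$ and $f_{t-j}\ge\langle P_t,G_{t-j}\rangle$,
$$F_{t+1}-F_t=\theta(f_t-F_t)\le\theta\sum_{j\ge1}w_j\langle P_t,G_t-G_{t-j}\rangle=\sum_{i\ge1}w_i\langle P_t,G_{t-i+1}-G_{t-i}\rangle.$$
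The Hessian is Lipschitz, so $G_{t-i+1}-G_{t-i}=-\nabla^2L(W_t)[D_{t-i}]+O(i\eta^2)$. By (4), $D_{t-i}$ is within $2(i-1)a\sqrt d$ of $\alpha P_{t-i}+\eta M_{t-1}$. Therefore
$$F_{t+1}-F_t\le-\alpha\langle P_t,Q_t\rangle_t-\eta\langle P_t,M_{t-1}\rangle_t+2cd(\theta^{-1}-1)a+o(a).\tag{6}$$

Next, expanding $M_t=\beta M_{t-1}+\gamma P_t$ gives
$$\frac{\eta}{2\gamma}\|M_t\|_t^2=\beta^2K_t+(\eta-a)\langle P_t,M_{t-1}\rangle_t+\frac a2\|P_t\|_t^2.$$
Young's inequality gives $a|\langle P_t,M_{t-1}\rangle_t|\le\frac\gamma2K_t+cd\,a^2/\eta$. Passing from $\|\cdot\|_t^2$ to $\|\cdot\|_{t+1}^2$ costs a factor $1+O(\eta)$, which adds $O(\eta)K_t+O(\eta^2)$. So, for small $\gamma$,
$$K_{t+1}-K_t\le-\gamma K_t+\eta\langle P_t,M_{t-1}\rangle_t+\tfrac12cd\,a+o(a).\tag{7}$$

Finally,
$$U_{t+1}-U_t=\gamma(f_t-U_t)+\langle G_{t+1}-G_t,M_t\rangle.$$
The last term has absolute value at most
$$c\|D_t\|\|M_t\|\le2c\eta\|M_t\|^2+\frac{cd\alpha^2}{\eta}\le4c\eta\|M_{t-1}\|^2+o(a)\le8\kappa\gamma K_t+o(a).$$
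Combine this with (6) and (7). For small $\gamma$, with $C_0=cd\,(2/\theta-4/3)$,
$$\Phi_{t+1}-\Phi_t\le-\Gamma_t+C_0a-\alpha\langle P_t,Q_t\rangle_t,\qquad\Gamma_t:=\tfrac\gamma2K_t+\zeta\gamma(f_t-U_t).\tag{8}$$
Both terms of $\Gamma_t$ are nonnegative. If $\|M_{t-1}\|_{\rm op}\le\frac12$, then $U_t\le f_t/2$. Otherwise $\frac\gamma2K_t\ge\mu\eta/16$. Thus
$$\Gamma_t\ge\min\{\zeta\gamma E_t/2,\ \mu\eta/16\}.\tag{9}$$

**Step 3: recent polar factors usually have a large average.** Choose an integer $m\ge1$ with $(1-\theta)^m\le\frac18$. Put $B=8m\kappa\sqrt d$ and $N_0=m+4B+1$. Let $N$ be a constant, fixed in Step 4. Consider a window $I=\{t,\dots,t+N-1\}$ with $t\ge0$.

We claim that there is a constant $C_1$ such that, if $E_t\ge C_1a$, then
$$\langle G_s,Q_s\rangle\ge f_s/2>0\qquad\text{for all but at most }N_0\text{ times }s\in I.\tag{10}$$

Let $\sigma=\max_{s\in I}\|D_s\|$. Call $s\in I$ *near* if $\|W_s-W_\star\|\le B\sigma$. Suppose that $s\ge t+m$ is not near. For $1\le i\le m$,
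$$\|G_s-G_{s-i}\|_*\le c\sqrt d\,m\sigma=\mu B\sigma/8<f_s/8.$$
It follows that $\langle G_s,P_{s-i}\rangle\ge f_{s-i}-f_s/8\ge\frac34f_s$. For $i>m$, this inner product is at least $-f_s$. Hence $\langle G_s,Q_s\rangle\ge(\frac78\cdot\frac34-\frac18)f_s\ge f_s/2$.

It remains to count near times. Put $V=\eta M_{t-1}$ and $C_2=(\nu+2N)\sqrt d$. By (4), $\|D_s-V\|\le C_2a$ on $I$.

- If $\|V\|\ge3C_2a$, then $0<\sigma\le\frac43\|V\|$. For $s,s'\in I$, we get $\|W_s-W_{s'}\|\ge\frac23\|V\||s-s'|\ge\frac\sigma2|s-s'|$. So at most $4B+1$ times are near.
- If $\|V\|<3C_2a$, then $\sigma$ and $K_t=\|V\|_t^2/(2a)$ are $O(a)$. A near time would give $\|W_t-W_\star\|\le(B+N)\sigma$, hence $E_t=O(a)$. A large enough $C_1$ excludes this.

This proves (10).

**Step 4: look-ahead absorbs the discretization error.** From $Q_{s+1}=Q_s+\theta(P_s-Q_s)$,
$$\langle P_s,Q_s\rangle_t=\|Q_s\|_t^2+\frac{\|Q_{s+1}\|_t^2-\|Q_s\|_t^2}{2\theta}-\frac\theta2\|P_s-Q_s\|_t^2.$$
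The subtracted term is at most $2\theta cd=\mu/16$. At times satisfying (10), $\|Q_s\|_{\rm op}\ge\frac12$, so $\|Q_s\|_t^2\ge\mu/4$. On $I$, replacing $\langle\cdot,\cdot\rangle_t$ by $\langle\cdot,\cdot\rangle_s$ costs $O(\eta)$. Thus $E_t\ge C_1a$ implies
$$\sum_{s\in I}\langle P_s,Q_s\rangle_s\ge\frac\mu4(N-N_0)-\frac{\mu N}{16}-\frac{cd}{2\theta}-o(1)\ge\frac{\mu N}8.$$
The last inequality holds once $N$ is large in terms of $\kappa,d$, and $\gamma$ is small. Our choice of $\nu$ gives $\nu\mu/8=2cd/\theta\ge C_0$. Therefore
$$E_t\ge C_1a\quad\Longrightarrow\quad\sum_{s\in I}\big(C_0a-\alpha\langle P_s,Q_s\rangle_s\big)\le0.\tag{11}$$

**Step 5: conclusion.** By (5), there is a constant $C_3>0$ such that $\Phi_t\ge C_3a$ implies $E_t\ge\max\{C_1a,\Phi_t/2\}$. In that case, (8), (9) and (11) give
$$\Phi_{t+N}\le\Phi_t-\min\{\zeta\gamma\Phi_t/4,\ \mu\eta/16\}.$$
Since $\Phi_0=O(1+R)$, we reach $\Phi_t<C_3a$ after
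$$O\Big(\frac{1+R}{\eta}+\frac1\gamma\log\frac{1+R}{a}\Big)=O\Big((1+R)\frac{\log(1/\gamma)}\gamma\Big)$$
consecutive windows. By (8), any single step increases $\Phi$ by at most $O(a)$. A window that starts with $\Phi\ge C_3a$ does not increase it. So $\Phi_t\le O(a)$ at all later times. Then (5) gives $f_t=O(a)$, and $L(W_t)-L_\star\le f_t^2/(2\mu)=O(a^2)$. This is the stated bound.

**Nesterov's weight on the scalar quadratic.** Here $\mu=c=d=1$ and $\nu=1/\beta\in[1,2]$. Take $\theta=m=1$ instead, so that $Q_s=P_{s-1}$ and $C_0=2/3$. Steps 1–3 are unchanged. At times satisfying (10), $P_sP_{s-1}=1$. Hence $\sum_{s\in I}P_sQ_s\ge N-2N_0\ge\frac23N$ for $N\ge6N_0$. This gives (11), and Step 5 applies. ∎

## Appendix B. Proof of Theorem 4.3

We keep the notation $a,D_t,f_t,K_t,E_t$, now for arbitrary parameters.

**Step 1: energy cannot fall quickly.** Suppose $\|D_t\|\le\sigma$ and $c'\sigma\le\mu$. Expanding $\beta M_{t-1}=M_t-\gamma P_t$ gives
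$$\frac\eta{2\gamma}\|M_t\|_t^2=\beta^2K_t+\eta\langle P_t,M_t\rangle_t-\frac a2\|P_t\|_t^2.$$
Also
$$f_{t+1}\ge\langle P_t,G_{t+1}\rangle\ge f_t-\langle P_t,D_t\rangle_t-c'\sqrt d\,\sigma^2.$$
Add these relations and use $\|X\|_{t+1}^2\ge(1-c'\sigma/\mu)\|X\|_t^2$. This yields
$$E_{t+1}\ge(1-c'\sigma/\mu)\,\beta^2E_t-(\alpha+a/2)\,cd-c'\sqrt d\,\sigma^2.\tag{12}$$

**Step 2: fast settling constrains the parameters.** Let $\Lambda=\log(1/\delta)$, with $\delta$ small. Suppose $T=T_\varepsilon\le\tau\sqrt{\Lambda/\delta}$ for some $\tau\le1$. Below, $C$ depends on the loss and on $W_0$, but not on $\tau$, $\delta$ or the parameters.

Proposition 4.2 gives $(\alpha+a)\sqrt d\le4\delta$. Hence $\|D_t\|\le4\delta\min\{t+1,1/\gamma\}$. As $T\ge1$, all steps with $t\le T$ have length at most $\sigma:=8\delta T$. Note that
$$\sigma^2\le64\delta\Lambda,\qquad\sigma T\le8\tau^2\Lambda.$$
The iterate travels at least $R/2$ in $T$ steps. This gives $R/2\le4\delta T/\gamma$, so $\gamma\le\sigma/R$. It also gives $R/2\le4\delta T+\sqrt d\,aT^2$, so $a\ge1/(CT^2)$.

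**Step 3: too much energy remains.** Iterating (12) from $E_0=f_0>0$,
$$E_{T+1}\ge f_0e^{-C\sigma T}-C\delta\Lambda T\ge f_0\,\delta^{8C\tau^2}-C\delta^{1/2}\Lambda^{3/2}.$$
On the other hand, $\|D_T\|\le2\delta$, so $\eta\|M_T\|\le6\delta$. Therefore
$$E_{T+1}=O(\delta+\delta^2/a)=O(\delta\Lambda).$$
Fix $\tau$ with $8C\tau^2\le\frac14$. The two bounds then contradict each other for small $\delta$. Substituting $\delta=\sqrt{2\varepsilon/\mu}$ and adjusting $\tau$ proves the theorem. ∎

## Appendix C. Proofs for the Four Scalar Variants

### C.1 A common recursion

Let $q_t\in\{\pm1\}$ be the sign computed at step $t$. Put $\lambda=0$ for heavy-ball and $\lambda=\beta$ for Nesterov. Each variant gives a solution of
$$k_{t+1}=k_t-q_t,\qquad y_{t+1}=\beta y_t+k_{t+1}-\lambda q_t,\qquad q_ty_t\ge0,\qquad k_0=s_0/h.\tag{13}$$

- *Before projection,* take $k_t=s_t/h$, and let $y_t$ be the argument of the sign divided by $h\gamma$.
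- *After projection,* take $y_t=s_t/(h\gamma)$ and $k_t=y_t-\beta y_{t-1}+\lambda q_{t-1}$, with $y_{-1}=y_0$ and $q_{-1}=0$.

In both cases, (13) follows by substituting the buffer recursion. The recursion is invariant under negating $(k,y,q)$.

Call $t\ge1$ a *turning time* if $q_t\ne q_{t-1}$. There are infinitely many. Indeed, if $q_t=1$ eventually, then $k_t$ and $y_t$ tend to $-\infty$, a contradiction. The case $q_t=-1$ is symmetric.

### C.2 Upper bounds in Theorem 5.1

Let $t-N<t$ be consecutive turning times with $u:=|k_t|\ge|k_{t-N}|$. By symmetry, assume $q=1$ on $[t-N,t)$. Then $k_{t-i}=i-u$ for $0\le i\le N$, and $N\le2u$. Since $y_{t-N-1}\le0\le y_{t-1}$, unrolling (13) gives
$$0\le\sum_{i=1}^N\beta^{i-1}(i-u-\lambda)+2\lambda\beta^{N-1}.$$
Divide by $\sum_{i=1}^N\beta^{i-1}\ge N\beta^{N-1}$ and write $\beta=e^{-2x}$. We obtain
$$\frac N2\le u\le\frac{N+1}2-\Delta_N-\lambda\Big(1-\frac2N\Big),\qquad\Delta_N=\frac{N\coth Nx-\coth x}2.\tag{14}$$
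The sequence $\Delta_N$ is nonnegative and increasing. For $\beta=0$, read $\Delta_N=(N-1)/2$, which gives $u\le1$. Assume now that $\beta>0$.

*Heavy-ball.* Here (14) gives $N\coth Nx\le1+\coth x=2/\gamma$. From $\sinh z\le ze^{z^2/6}$ for $z\ge0$, we get
$$(z\coth z)^2=z^2+(z/\sinh z)^2\ge1+\tfrac23z^2.$$
Also $2x\le2\sinh x=\gamma/\sqrt\beta$. Hence $4\beta/\gamma^2+\frac23N^2\le4/\gamma^2$, that is, $N^2\le6/\gamma$. So $u\le(N+1)/2\le2/\sqrt\gamma$.

*Nesterov.* We have $\Delta_3=(1-\beta^2)/(1+\beta+\beta^2)\ge\frac23\gamma$. If $N\ge4$, then
$$\Delta_N+\beta(1-2/N)\ge\tfrac23\gamma+\tfrac12\beta>\tfrac12,$$
contradicting (14). For $N\le3$, (14) gives $u\le2$.

Let $\bar u$ be $2/\sqrt\gamma$ or $2$, respectively. We have shown that if $|k_t|>\bar u$ at a turning time, then $|k|$ was strictly larger at the previous one. The values $|k_t|$ lie in a locally finite set, and $k$ is monotone between turning times. Thus $|k_t|\le\bar u$ eventually. This proves the upper bounds before projection.

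From then on, runs of equal signs have length at most $2\bar u$. Unrolling (13) from the start of a run gives $|y_t|\le2\bar u(\bar u+\lambda)$. Multiplying by $h\gamma$ gives the bounds $8h$ and $12h\gamma$ after projection.

### C.3 Lower bounds in Theorem 5.1

Variant (iii) moves by $h$ at every step, which gives $h/2$. For variant (iv), apply Proposition 4.2 with $b_0=h\gamma(1+\beta)$.

Now let $\lambda=0$ and assume (3). Put $u=\limsup_t|k_t|$. It is finite by C.2, and $u\ge\frac12$. Eventually $|k_t|\le u$, with equality infinitely often. By symmetry, assume $k_t=-u$ for arbitrarily large $t$. By (3),
$$2u=N+\tfrac12+e,\qquad N=\lfloor2u\rfloor,\qquad|e|\le\sqrt\gamma/8.$$

**Step 1: $u\ge1/(3\sqrt\gamma)$.** Suppose not. Then $\gamma<4/9$.

Take a large $t$ with $k_t=-u$. It is a turning time. Let $t-N_1$ and $t+N_2$ be the adjacent turning times. Then $N_1,N_2\le N$, and $k_{t+i}=|i|-u$ for $-N_1\le i\le N_2$.

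At either adjacent turning time $r$, we have $y_{r-1}\le0\le y_r$. So $k_r=y_r-\beta y_{r-1}\ge0$, which means $N_1,N_2\ge u$. Consequently,
$$0\le\beta^{-N_2}y_{t+N_2}-\beta^{N_1+1}y_{t-N_1-1}=\sum_{i=-N_1}^{N_2}\beta^{-i}(|i|-u)\le\sum_{i=-N}^N\beta^{-i}(|i|-u).$$
The last sum equals $S_0+S_1$, where
$$S_0=\sum_{i=-N}^N(|i|-u)=-\tfrac14-(N+\tfrac12)e,\qquad S_1=4\sum_{i=1}^N(i-u)\sinh^2(ix).$$
Since $N+\frac12\le3u<1/\sqrt\gamma$, we have $S_0\le-\frac18$.

For $S_1$, the midpoint inequality for convex functions gives
$$\sum_{i\le N}(i-u)_+\le\tfrac12(N+\tfrac12-u)^2=\tfrac12(u-e)^2\le u^2.$$
Moreover $Nx\le u\gamma/\sqrt\beta\le1.35\,u\gamma\le0.3$, so $\sinh(Nx)\le\frac32u\gamma$. Therefore $S_1\le9u^4\gamma^2<\frac19$. Thus $S_0+S_1<0$, a contradiction. This proves the bound for variant (ii).

**Step 2: passing to $y_t$.** Let $Y=\limsup_t|y_t|$ and $n=\lceil u\rceil$. When $k_t=-u$, we have $k_{t+i}\le i-u$. Hence
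$$-\frac{nu}2\ge\sum_{i=0}^{n-1}k_{t+i}=y_{t+n-1}-y_{t-1}+\gamma\sum_{i=0}^{n-1}y_{t+i-1}.$$
So $nu/2\le(2+n\gamma)Y$, and Step 1 gives
$$Y\ge\frac{u^2}{4+2\gamma u}\ge\frac1{42\gamma}.$$
Since $s_t=h\gamma y_t$ in variant (i), this is the bound $h/42$. ∎

### C.4 Proof of Corollary 5.2

Suppose first that $h\le4$. If the trajectory from $s_0=h/4$ never settles, we are done. Otherwise Theorem 5.1 gives $h\le42\delta$. The trajectory from $s_0=1$ then needs at least $(1-\delta)/h\ge1/(84\delta)$ steps.

Suppose next that $h>4$. Take $s_0=1$, and assume $T=T_\varepsilon<1/(100\delta)$. Since $T\ge1$, we have $\delta<1/100$. Proposition 4.2 gives $a=h\gamma\le4\delta$, so $\gamma\le\delta$. Covering the distance requires $aT^2\ge\frac12$.

On this loss, (12) reads $E_{t+1}\ge\beta^2E_t-a/2$. Hence
$$E_{T+1}\ge1-(T+1)(2\gamma+a/2)\ge1-8\delta T>0.9.$$
But $|hm_T|\le2\delta$, so
$$E_{T+1}\le\delta+2\delta^2/a\le\delta+4\delta^2T^2<0.1.$$
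This contradiction completes the proof. ∎
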